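# Strong Convergence and the Scaled Relative Graph: An Exact Threshold via Inscribed Disks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled relative graph (SRG) certifies strong convergence of a fixed-point iteration through contractiveness and weak convergence through averagedness. In this paper, we locate the boundary between the two conclusions. Let $S$ be a compact set with the chord property that lies in the open unit disk except possibly for the point $1$. Let $D(t)$ be the diameter of the largest disk in $S$ within distance $t$ of $1$. The iteration converges strongly for all everywhere-defined operators with a fixed point and with SRG in $S$ if and only if $\int_0^1dt/D(t)=\infty$. When the integral is finite, we construct a counterexample that is gradient descent on a smooth convex function. When it is infinite and $S$ is convex, has interior, contains $1$, and lies in an averagedness disk, we find the worst-case rate up to a dimension-free constant factor.

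## 1 Introduction

Ryu, Hannah, and Yin [16] introduced the scaled relative graph $\mathcal G(T)$, a subset of the plane that records how an operator $T$ stretches and turns differences of inputs. They prove convergence of the iteration
$$x^{k+1}=Tx^k$$
by enclosing $\mathcal G(T)$ in one of two kinds of disks. A disk strictly inside the unit circle makes $T$ contractive, and the iterates converge strongly. A smaller disk tangent to the unit circle at $1$ makes $T$ averaged, and the iterates converge weakly if a fixed point exists. The second conclusion cannot be upgraded to strong convergence [9].

Many regions lie between these two kinds of disks. A region may reach $1$ with a corner, or with a boundary that is tangent to the unit circle but curves faster than any circle. We ask which of these regions force strong convergence.

### 1.1 Proving strong convergence with inscribed disks

The answer depends on the disks that fit *inside* the region. Let $D(t)$ be the diameter of the largest disk in $S$ that comes within distance $t$ of $1$. For everywhere-defined operators with a fixed point, and for the regions described in the abstract, Theorem 1 shows that strong convergence is guaranteed exactly when
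$$\int_0^1\frac{dt}{D(t)}=\infty. \tag{O}$$

The threshold lies among the tangential regions. For $p>0$ and small $r_0>0$, consider
$$S_p=\{1\}\cup\Big\{1-w\ \Big|\ 0<|w|\le r_0,\ \operatorname{Re}w\ge \frac{|w|}{\log^{p}(1/|w|)}\Big\}.$$
Every $S_p$ is tangent to the unit circle at $1$, and the behavior changes at $p=1/2$.

| Region | $D(t)$ as $t\to0$ | Worst-case convergence |
|---|---|---|
| Contraction disk | $0$ | exponential |
| Stolz angle with half-aperture $\omega$ | $\frac{2\sin\omega}{1-\sin\omega}\,t$ | strong, of order $k^{-\frac{1-\sin\omega}{2\sin\omega}}$ |
| $S_p$ with $p\le1/2$ | $\asymp t\log^{2p}(1/t)$ | strong |
| $S_p$ with $p>1/2$ | $\asymp t\log^{2p}(1/t)$ | weak only |
| $\theta$-averagedness disk | $2\theta$ | weak only |

### 1.2 Prior work and contribution

Weak convergence without strong convergence was exhibited by Genel and Lindenstrauss [9] for firmly nonexpansive operators, by Baillon [2] for subgradient flows, by Güler [10] for the proximal point method, and by Hundal [11] for alternating projections. Recent examples are due to Bauschke and Tung [6] and to Bùi, Luo, and Wang [7]. As far as we know, none of these is shown to have an SRG narrower at $1$ than a disk. Our construction borrows the successively weaker terms of [2], the extra decaying coordinate of [11], and the Gaussian curve of [6]. The Kirszbraun extension step of [6, 9] is unavailable to us, since it only keeps the SRG inside a disk.

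Known sufficient conditions for strong convergence include oddness [3], bounded regularity [5], and uniform monotonicity [4, 14]. The closest earlier work concerns $\delta$-monotone operators, whose SRGs lie in a sector. Kovalev [13] proved that nonconstant $\delta$-monotone operators are quasisymmetric in dimension at least two. Iwaniec, Kovalev, and Onninen [12, (3.6)] gave power bounds in the plane, which cover the Stolz-angle case of our Proposition 1. Our Lemma 2 uses the length–area method of quasiconformal analysis. Condition (O) resembles Lehto's condition for degenerate Beltrami equations [1, Chapter 20], where the distortion is bounded in terms of position. Here it is bounded in terms of the derivative.

Our contributions are the exact criterion (Theorem 1), a counterexample in every admissible region that fails it (Theorem 2), and matching rate bounds for convex averaged regions (Theorem 3). Known results are labeled as Facts.

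## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space of dimension at least two. We use the terminology of [4, 16].

**Scaled relative graphs.** For $u,v\in\mathcal H$ with $v\ne0$, let
$$\zeta(v,u)=\frac{\langle u,v\rangle+i\sqrt{\|u\|^2\|v\|^2-\langle u,v\rangle^2}}{\|v\|^2}.$$
The SRG $\mathcal G(T)$ consists of the points $\zeta(x-y,Tx-Ty)$ with $x\neq y$ and their conjugates. When $\mathcal H=\mathbb R^2\cong\mathbb C$, these are the difference quotients $(Tx-Ty)/(x-y)$ and their conjugates.

For real $\lambda\le\Lambda$, let $\operatorname{Disk}(\lambda,\Lambda)$ be the closed disk with diameter $[\lambda,\Lambda]$. Then
$$\zeta(v,u)\in\operatorname{Disk}(\lambda,\Lambda)\iff\Big\|u-\tfrac{\lambda+\Lambda}2v\Big\|\le\tfrac{\Lambda-\lambda}2\|v\|. \tag{1}$$
For $\theta\in(0,1)$, an operator is $\theta$-averaged exactly when its SRG lies in $\operatorname{Disk}(1-2\theta,1)$.

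**Admissible regions.** A nonempty compact set $S\subseteq\{|z|<1\}\cup\{1\}$ is *admissible* if it has the chord property of [16], meaning that $z\in S$ implies $[z,\bar z]\subseteq S$. Points with $|z|\ge1$ and $z\ne1$ must be excluded, because multiplication by such a $z$ on $\mathbb C$ has divergent orbits.

Write $\mathcal T(S)$ for the class of everywhere-defined operators $T\colon\mathcal H\to\mathcal H$, on any $\mathcal H$, with $\mathcal G(T)\subseteq S$. We always write
$$A=I-T,\qquad W=1-S,$$
so that $\mathcal G(A)\subseteq W\subseteq\operatorname{Disk}(0,2)$. In particular, $A$ is $2$-Lipschitz and
$$\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle. \tag{2}$$

If $W$ contains the circle with center $\alpha\in\mathbb C$ and radius $R$, then
$$\operatorname{Disk}(\operatorname{Re}\alpha-R,\operatorname{Re}\alpha+R)\subseteq W. \tag{3}$$
Indeed, on each vertical line meeting this disk, some point of the circle is at least as far from the real axis as every point of the disk. The chord property then applies.

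**Standard tools.**

**Fact 1** (Krasnosel'skiĭ–Mann [4]). *If $T\colon\mathcal H\to\mathcal H$ is averaged and has a fixed point, then every orbit converges weakly to a fixed point.*

**Fact 2** (Rademacher's theorem and the area formula [8]). *A Lipschitz map $F\colon\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere. For a Borel set $\Omega$ and a Borel function $g\ge0$,*
$$\int_\Omega g(F)\,|\det F'|=\int_{\mathbb R^n}g(w)\,\#\big(\Omega\cap F^{-1}(w)\big)\,dw.$$

If the level sets of $F$ are convex, the count on the right is at most $1$ for almost every $w$. To see this, take $g=1$ and let $\Omega$ be any ball. The count is then finite almost everywhere, and a finite convex set has at most one point.

## 3 Osgood regions

For an admissible $S$ and $t\ge0$, define
$$D(t)=\max\big(\{0\}\cup\{\Lambda-\lambda\mid\operatorname{Disk}(\lambda,\Lambda)\subseteq W,\ \lambda\le t\}\big).$$
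The maximum exists by compactness, and $D$ is nondecreasing. By (3), nothing is lost by using only disks centered on the real axis.

We call $S$ an *Osgood region* if (O) holds, with $1/0=\infty$. The name refers to Osgood's uniqueness test for ordinary differential equations.

**Theorem 1.** *For an admissible region $S$, the following are equivalent.*

- *(a) $S$ is an Osgood region.*
- *(b) If $T\in\mathcal T(S)$ has a fixed point, then every orbit of $T$ converges strongly.*
- *(c) Every $T\in\mathcal T(S)$ other than the identity has at most one fixed point.*
- *(d) There is a positive sequence $\varepsilon_k\to0$ such that $\|x^k-x^\star\|=O(\varepsilon_k)$ for every orbit of every $T\in\mathcal T(S)$ on $\mathbb R^2$ with a unique fixed point $x^\star$.*

The constant in (d) may depend on the orbit. Section 4 proves that (a) implies the other statements, and Section 5 shows that they all fail when (a) fails.

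We will use the equivalence
$$\text{(O)}\iff\int_0^1\frac{dt}{t+D(t)}=\infty. \tag{4}$$
One direction is clear. For the other, suppose the second integral is finite. Then $t/(t+D(t))\le\int_0^tds/(s+D(s))\to0$ as $t\to0$. Hence $D(t)\ge t$ near $0$, and the integral in (O) is finite too.

**The regions $S_p$.** Choose $r_0<1/e$ so that $\log^{-p}(1/r)\ge r$ on $(0,r_0]$. Then $S_p\subseteq\operatorname{Disk}(0,1)$. Since $r\log^{-p}(1/r)$ is increasing, $S_p$ is admissible.

For $0<\lambda\le\Lambda$, the minimum of $\operatorname{Re}w/|w|$ on $\operatorname{Disk}(\lambda,\Lambda)$ is $2\sqrt{\lambda\Lambda}/(\lambda+\Lambda)$, which lies between $\sqrt{\lambda/\Lambda}$ and $2\sqrt{\lambda/\Lambda}$. For $\Lambda\le r_0$, it follows that
$$\Lambda\le\lambda\log^{2p}\tfrac1\Lambda\quad\Rightarrow\quad\operatorname{Disk}(\lambda,\Lambda)\subseteq1-S_p\quad\Rightarrow\quad\Lambda\le4\lambda\log^{2p}\tfrac1\lambda.$$
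Applied to subdisks, the second implication also excludes $\lambda=0<\Lambda$. Thus $D(t)\asymp t\log^{2p}(1/t)$, and $S_p$ is an Osgood region exactly when $p\le1/2$.

## 4 Sufficiency of the Osgood condition

In this section, $S$ is admissible and $T\in\mathcal T(S)$ has a fixed point, which we move to $0$. For $x\ne0$, define
$$a(x)=\frac{\langle Ax,x\rangle}{\|x\|^2},\qquad\sigma(x)=\max_{0\le s\le1}\frac{\|A(sx)\|}{\|x\|}.$$
By (2), $a(x)\in[0,2]$, and $a(x)=0$ only if $Ax=0$. The function $s\mapsto\langle A(sx),x\rangle$ is nondecreasing, so (2) also gives
$$\sigma(x)\le\sqrt{2a(x)}. \tag{5}$$
We will compare $a(x)$ with $a(y)$ by working in a plane through $0$, $x$, and $y$. This makes the estimates independent of the dimension.

### 4.1 Planar sections

Let $P\subseteq\mathcal H$ be a two-dimensional subspace, identified with $\mathbb C$, and let $\Pi$ be the orthogonal projection onto it. The *section* of $A$ on $P$ is $B=\Pi A|_P$.

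For $x,y\in P$, projecting $Ax-Ay$ preserves its component along $x-y$ and does not lengthen its orthogonal component. The chord property therefore gives $\mathcal G(B)\subseteq W$. The level set $B^{-1}(w)$ is the fixed-point set of the nonexpansive map $I-B+w$, so it is convex.

**Lemma 1.** *At a point where $B$ is differentiable, write $B'v=\alpha v+\beta\bar v$, and let $\lambda=\operatorname{Re}\alpha-|\beta|$ and $\Lambda=\operatorname{Re}\alpha+|\beta|$. Then $\lambda\ge0$, $\det B'\ge0$, and $\Lambda-\lambda\le D(\lambda)$. Moreover,*
$$\|B'\|\le t+D(t)+\frac{\det B'}t\qquad\text{for all }t>0. \tag{6}$$

Here $\lambda$ and $\Lambda$ are the extreme values of $\langle B'v,v\rangle$ over unit vectors $v$.

*Proof.* The difference quotients in direction $v$ converge to $\alpha+\beta\bar v/v$. Since $W$ is closed, it contains the circle with center $\alpha$ and radius $|\beta|$. By (3), $\operatorname{Disk}(\lambda,\Lambda)\subseteq W$. This gives $\lambda\ge0$ and $2|\beta|=\Lambda-\lambda\le D(\lambda)$.

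We have $\|B'\|=|\alpha|+|\beta|$ and $\det B'=\|B'\|(|\alpha|-|\beta|)\ge0$. If $|\alpha|-|\beta|\ge t$, then $\|B'\|\le\det B'/t$. Otherwise $\lambda<t$, and $\|B'\|=(|\alpha|-|\beta|)+2|\beta|\le t+D(t)$. ∎

### 4.2 A length–area estimate

**Lemma 2.** *Let $x,y\ne0$ and $q=1+\|y\|/\|x\|$. Then*
$$\int_{16\pi q\,\sigma(x)}^{16\pi q(q-1)\,a(y)}\frac{dt}{t+D(t)}\le32\pi^2q^2$$
*whenever the lower limit is smaller than the upper limit.*

*Proof.* Let $B$ be the section on a plane containing $x$ and $y$. Put $h_0=\sigma(x)\|x\|$ and $h_1=a(y)\|y\|$. The assumption says that $h_0<h_1$. We have $|B|\le h_0$ on the segment $[0,x]$. By monotonicity, $|B|\ge h_1$ on the ray $\{sy\mid s\ge1\}$.

First, we find circles meeting both sets. Let $\rho_0$ and $\rho_1$ be the least and greatest distances from $y$ to points of $[0,x]$, and let $\ell=\rho_1-\rho_0$. The identity
$$\|y\|^2+\|x-y\|^2-2\|\tfrac12x-y\|^2=\tfrac12\|x\|^2$$
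shows that $\rho_1^2-\rho_0^2\ge\|x\|^2/4$. Since $\rho_1\le q\|x\|$, the annulus $\Omega=\{z\in P\mid\rho_0<|z-y|<\rho_1\}$ satisfies
$$\ell\ge\frac{\|x\|}{8q},\qquad\operatorname{area}(\Omega)\le2\pi q\|x\|\ell.$$
Each circle in $\Omega$ centered at $y$ meets the segment and the ray. On such a circle, $|B|$ takes every value in $(h_0,h_1)$ at least twice.

Next, let $M=16\pi q/\|x\|$, so that $2\pi/M\le\ell$. Fix $h'\in(h_0,h_1)$ and define
$$g(h)=\frac{\mathbf 1_{(h',h_1)}(h)}{Mh+D(Mh)},\qquad E=\int_0^\infty g(h)\,dh<\infty.$$
On almost every circle, $B$ is differentiable almost everywhere, and the tangential derivative of $|B|$ is bounded by $\|B'\|$. By Fact 2 with $n=1$, the arclength integral of $g(|B|)\|B'\|$ over such a circle is at least $2E$. Integrating over the radius and using (6) with $t=M|B|$, we get
$$2\ell E\le\int_\Omega g(|B|)\|B'\|\le\operatorname{area}(\Omega)+\int_\Omega\frac{g(|B|)}{M|B|}\det B'.$$
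By Fact 2 with $n=2$, the last integral is at most
$$\int_0^\infty\frac{g(h)}{Mh}\,2\pi h\,dh=\frac{2\pi}ME\le\ell E.$$
Hence $E\le2\pi q\|x\|$, which is $ME\le32\pi^2q^2$. Substitute $t=Mh$ and let $h'\downarrow h_0$. ∎

**Lemma 3.** *Let $S$ be an Osgood region and $\eta\in(0,1]$. There is $\mu>0$, depending only on $S$ and $\eta$, such that*
$$a(y)\ge\eta\ \text{ and }\ \eta\|y\|\le\|x\|\le\|y\|\quad\Rightarrow\quad a(x)\ge\mu.$$

*Proof.* Here $2\le q\le2/\eta$. By (5) and Lemma 2, either $\sqrt{2a(x)}\ge\eta^2$ or
$$\int_{32\pi\sqrt{2a(x)}/\eta}^{32\pi\eta}\frac{dt}{t+D(t)}\le\frac{128\pi^2}{\eta^2}.$$
By (4), each alternative bounds $a(x)$ away from $0$. ∎

*Proof of Theorem 1, (a) ⇒ (b), (c), (d).* We may assume $T\ne I$, so $a(y)>0$ for some $y$. If $Ax=0$ for some $x\ne0$, then $\sigma(x)=0$ by (5), and Lemma 2 contradicts (4). This proves (c) and shows that $a(x)>0$ for all $x\ne0$.

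Fix $\eta\in(0,1]$ and take $\mu$ from Lemma 3. By compactness, there is $L<1$ such that $|z|\le L$ whenever $z\in S$ and $\operatorname{Re}z\le1-\mu$.

Suppose $a(x^0)\ge\eta$. The norms $\|x^k\|$ are nonincreasing, so $a(x^k)\ge\mu$ as long as $\|x^k\|\ge\eta\|x^0\|$. The point $\zeta(x^k,x^{k+1})\in S$ has real part $1-a(x^k)$ and modulus $\|x^{k+1}\|/\|x^k\|$. Each such step therefore multiplies the norm by at most $L$. Thus
$$\|x^k\|\le\eta\|x^0\|\qquad\text{for all }k\ge N(\eta),$$
where $N(\eta)$ depends only on $S$ and $\eta$.

We may take $N(1/n)$ strictly increasing in $n$. Set $\varepsilon_k=1/n$ for $N(1/n)\le k<N(1/(n+1))$. Every $x^0\ne0$ satisfies $a(x^0)\ge1/n$ for large $n$, so $\|x^k\|\le\varepsilon_k\|x^0\|$ for large $k$. This proves (b) and (d), with one sequence that works in all Hilbert spaces. ∎

### 4.3 Convergence analysis: forward-backward splitting

Consider the problem of finding a zero of $A+Q$, where $Q$ is maximal monotone, and the iteration
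$$x^{k+1}=J_{\nu Q}(x^k-\nu Ax^k),\qquad J_{\nu Q}=(I+\nu Q)^{-1}. \tag{FB}$$
For strong convergence, the Osgood condition is needed on only one of the two operators.

**Corollary 1.** *Let $S$ be an Osgood region, and let $A$ be nonconstant with $I-A\in\mathcal T(S)$. If $A+Q$ has a zero $x^\star$ and $\nu\in(0,1)$, then the iterates of (FB) converge strongly to $x^\star$.*

*Proof.* Move $x^\star$ to $0$, and transfer the constant $A0$ from $A$ to $Q$. Then $A0=0$, $J_{\nu Q}0=0$, and $I-A\neq I$. Nonexpansiveness of the resolvent and (2) give
$$\|x^{k+1}\|^2\le\big(1-2\nu(1-\nu)a(x^k)\big)\|x^k\|^2. \tag{7}$$
Suppose $\|x^k\|$ stays bounded away from $0$. Since $a(x^0)>0$, Lemma 3 with $y=x^0$ bounds $a(x^k)$ away from $0$. This contradicts (7). ∎

## 5 Necessity of the Osgood condition

**Theorem 2.** *Let $S$ be admissible and not an Osgood region. On a separable Hilbert space, there is a convex function $f$ with $1$-Lipschitz gradient and unique minimizer $0$ such that $T=I-\nabla f$ belongs to $\mathcal T(S)$ and has an orbit with*
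$$x^k\rightharpoonup0,\qquad\|x^k\|\ge\tfrac12\quad\text{for all }k.$$

This $T$ is the nonexpansive gradient of the convex function $\frac12\|\cdot\|^2-f$, so it is a proximal operator by Moreau's characterization [15]. The example therefore applies to the proximal point method as well as to gradient descent.

Throughout this section, $S$ is admissible and $\int_0^1dt/D(t)<\infty$.

### 5.1 Operators that vanish on a ball

Since $t/D(t)\le\int_0^tds/D(s)\to0$, there is $t_0\in(0,1/2]$ with $D(t)\ge2t$ on $(0,t_0]$. Define the nondecreasing function
$$d(0)=0,\qquad d(t)=\tfrac12\min\{D(t),1\}\quad\text{for }t>0.$$
For $0<t\le t_0$, a disk attaining $D(t)$ has left endpoint at most $t$ and right endpoint at least $D(t)\ge t+d(t)$. Hence
$$\operatorname{Disk}(t,t+d(t))\subseteq W\qquad\text{for }0\le t\le t_0, \tag{8}$$
where the case $t=0$ follows because $W$ is closed.

The function $t\mapsto\int_0^tds/d(s/2)$ is finite and is an increasing bijection of $[0,\infty)$. Its inverse $\psi$ satisfies
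$$\psi(b)\le b/2,\qquad\psi(b)-\psi(b')\le(b-b')\,d(\psi(b)/2)\quad\text{for }0\le b'\le b. \tag{9}$$

For a closed ball $K\subseteq\mathcal H$ with center $c$ and radius $R>0$, and for $\kappa>0$, define
$$F_{K,\kappa}(x)=\varphi(\|x-c\|)(x-c),\qquad\varphi(\rho)=\psi\big(\kappa\min\{1,\log^+(\rho/R)\}\big).$$
This operator is the gradient of a convex function, and it vanishes exactly on $K$.

**Lemma 4.** *Let $K_1,K_2,\dots$ be a finite or infinite sequence of closed balls containing $0$. Let $\kappa_j>0$ satisfy $\sum_j\kappa_j\le2t_0$, and put $F_j=F_{K_j,\kappa_j}$. Then each $F_j$ is $\kappa_j$-Lipschitz. The sum $A=\sum_jF_j$ is the gradient of a convex function, and*
$$\mathcal G(A)\subseteq W\cap\operatorname{Disk}(0,1),\qquad A^{-1}(0)=\bigcap_jK_j.$$

*Proof.* First consider one operator $F=F_{K,\kappa}$, translated so that $c=0$. Let $x\ne y$ with $\rho=\|x\|\ge s=\|y\|$. Define
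$$\lambda=\frac{\rho\varphi(\rho)+s\varphi(s)}{\rho+s},\qquad v=Fx-Fy-\lambda(x-y)=\frac{\varphi(\rho)-\varphi(s)}{\rho+s}(sx+\rho y).$$
Then $\varphi(\rho)/2\le\lambda\le\kappa/2$. We claim that
$$\zeta(x-y,Fx-Fy)\in\operatorname{Disk}(\lambda,\lambda+\kappa d(\lambda)). \tag{10}$$

If $s=0$ or $s=\rho$, then $v=0$ and the claim holds. Otherwise, the identities
$$\|sx+\rho y\|^2=2\rho s(\rho s+\langle x,y\rangle),\qquad\langle sx+\rho y,x-y\rangle=(\rho-s)(\rho s+\langle x,y\rangle)$$
give
$$\|v\|^2=\delta\langle v,x-y\rangle,\qquad\delta=\frac{2\rho s}{\rho^2-s^2}\big(\varphi(\rho)-\varphi(s)\big).$$
By (1), the point in (10) lies in $\operatorname{Disk}(\lambda,\lambda+\delta)$. By (9) and the inequality $b\le\sinh b$ for $b\ge0$,
$$\varphi(\rho)-\varphi(s)\le\kappa d(\lambda)\log\frac\rho s\le\kappa d(\lambda)\frac{\rho^2-s^2}{2\rho s}.$$
Thus $\delta\le\kappa d(\lambda)$, which proves (10). In particular, $\mathcal G(F)\subseteq\operatorname{Disk}(0,\kappa)$, so $F$ is $\kappa$-Lipschitz.

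Now consider the sum. Since $F_j0=0$, the series converges uniformly on bounded sets. So does the series of convex potentials normalized to vanish at $0$, and $A$ is the gradient of their sum.

Fix $x\ne y$. Let $\lambda_j$ be the number in (10) for $F_j$, and let $\lambda=\sum_j\lambda_j\le t_0$. By (1) and the triangle inequality,
$$\zeta(x-y,Ax-Ay)\in\operatorname{Disk}\Big(\lambda,\lambda+\sum_j\kappa_jd(\lambda_j)\Big)\subseteq\operatorname{Disk}(\lambda,\lambda+d(\lambda)).$$
The last disk lies in $\operatorname{Disk}(0,1)$, and it lies in $W$ by (8).

Finally, $\langle Ax,x\rangle=\sum_j\langle F_jx,x\rangle\ge\sum_j\|F_jx\|^2$. Hence $Ax=0$ exactly when every $F_jx=0$. ∎

### 5.2 A nonconvergent sequence of projections

Let $\mathcal H=L^2(\mathbb R)\oplus\mathbb R$. For $s\ge0$, define
$$u(s)=(2/\pi)^{1/4}e^{-(\,\cdot\,-s)^2},\qquad\xi(s)=(u(s),e^{-s}).$$
Then $\langle u(s),u(s+\tau)\rangle=\Gamma(\tau)$, where $\Gamma(\tau)=e^{-\tau^2/2}$. Moreover, $1\le\|\xi(s)\|\le\sqrt2$, and $\xi(s)\rightharpoonup0$ as $s\to\infty$.

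**Lemma 5.** *There are points $p_0,p_1,\dots$ with $1\le\|p_j\|\le\sqrt2$ and closed balls $K_1,K_2,\dots$ in $\mathcal H$ such that*

- *(i) $p_j$ is the projection of $p_{j-1}$ onto $K_j$;*
- *(ii) $K_j$ contains $0$ and every $p_m$ with $m\ge j$;*
- *(iii) $\bigcap_jK_j=\{0\}$.*

*Proof.* Let $s_j=\frac12\log(1+j/2)$ and $p_j=\xi(s_j)$. Fix $j\ge1$ and let $h=s_j-s_{j-1}$. Then $h\le1/(j+2)=e^{-2s_j}/2\le1/2$. For $\tau>0$,
$$\langle p_j-p_{j-1},\xi(s_j+\tau)-p_j\rangle=\big[\Gamma(\tau)-\Gamma(\tau+h)-1+\Gamma(h)\big]+e^{-2s_j}(e^h-1)(1-e^{-\tau}).$$
If $\tau\le1/2$, the bracket is nonnegative because $\Gamma$ is concave on $[0,1]$. If $\tau>1/2$, the bracket is at least $-h^2/2\ge-he^{-2s_j}/4$, while the last term is at least $he^{-2s_j}/3$. Hence there is $\eta_j>0$ such that
$$\langle p_j-p_{j-1},z-p_j\rangle\ge\eta_j$$
for every $z=p_m$ with $m>j$. Taking the weak limit gives the same bound for $z=0$.

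Let $K_j$ be the ball with center $c_j=p_j+(4/\eta_j)(p_j-p_{j-1})$ and with $p_j$ on its boundary. Then (i) holds. For each $z$ above,
$$\|z-c_j\|^2-\|p_j-c_j\|^2\le\|z-p_j\|^2-8\le0,$$
so (ii) holds.

To obtain (iii), we insert more balls. For $y\ne0$, choose $m(y)$ such that $\langle p_m,y\rangle\le\|y\|^2/4$ for $m\ge m(y)$. For large $L$, the ball with center $-Ly$ and radius $(L+\frac12)\|y\|$ contains $0$ and these points $p_m$, but not $y$. The complements of these balls form an open cover of $\mathcal H\setminus\{0\}$. By separability, a countable subfamily, indexed by $y_1,y_2,\dots$, is still a cover.

Choose strictly increasing indices $m_n\ge m(y_n)$. After position $m_n$, insert the $n$th new ball together with a repetition of the point $p_{m_n}$. After renumbering, (i)–(iii) hold. ∎

### 5.3 Impossibility proofs

We choose the strengths $\kappa_j$ to decrease so quickly that one orbit nearly completes each projection before the next one has any noticeable effect.

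*Proof of Theorem 2.* Take the points and balls of Lemma 5. Set $\kappa_1=t_0$. Suppose $\kappa_1,\dots,\kappa_j$ have been chosen, and let $T_j=I-F_1-\dots-F_j$.

By (ii), the operators $F_1,\dots,F_{j-1}$ vanish on the segment $[p_{j-1},p_j]$. For $x\ne p_j$ on this segment, (i) shows that $F_jx$ is a positive multiple of $x-p_j$. Its norm is at most $\|x-p_j\|$, since $F_jp_j=0$ and $\kappa_j\le1$. The orbit of $p_{j-1}$ under $T_j$ therefore moves monotonically along the segment. Its limit is a zero of $F_j$, so the limit is $p_j$.

Choose $n_j\ge1$, and then $\kappa_{j+1}\in(0,\kappa_j/2]$, such that
$$\|T_j^{n_j}p_{j-1}-p_j\|\le2^{-j-2},\qquad2\sqrt2\,n_j\kappa_{j+1}\le2^{-j-2}.$$
Let $T=I-\sum_jF_j$. By Lemma 4 and (iii), $T=I-\nabla f$ belongs to $\mathcal T(S)$, and $f$ has the stated properties. Moreover, $T$ is $1/2$-averaged, so every orbit converges weakly to $0$ by Fact 1.

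On $[p_{j-1},p_j]$, we have $\|Tx-T_jx\|\le\sum_{i>j}\kappa_i\|x\|\le2\sqrt2\,\kappa_{j+1}$. Since $T$ is nonexpansive, induction on $n$ gives
$$\|T^nx-T_j^np_{j-1}\|\le\|x-p_{j-1}\|+2\sqrt2\,n\kappa_{j+1}$$
for all $x\in\mathcal H$. Consequently,
$$\|T^{n_j}x-p_j\|\le\|x-p_{j-1}\|+2^{-j-1}.$$
Take $x^0=p_0$ and $k_j=n_1+\dots+n_j$. Then $\|x^{k_j}-p_j\|\le1/2$, so $\|x^{k_j}\|\ge1/2$. Since $\|x^k\|$ is nonincreasing, this bound holds for all $k$. ∎

*Proof of Theorem 1, remaining implications.* Assume (a) fails. Theorem 2 shows that (b) fails, and Lemma 4 with a single ball shows that (c) fails.

For (d), let $\varepsilon_k\to0$ be given, and choose $k_1<k_2<\cdots$ with $\varepsilon_{k_j}\le4^{-j}$. Apply Lemma 4 in $\mathbb R^2$ with the balls $K_j=\{\|x\|\le2^{-j}\}$ and with
$$\kappa_1\le t_0,\qquad\kappa_{j+1}\le\kappa_j/2,\qquad\kappa_j\le1/(2k_j).$$
The only fixed point of $T=I-A$ is $0$, and $Tx=(1-a(x))x$. We have $a(x)\le1/2$ everywhere, and $a(x)\le\kappa_j$ when $\|x\|\le2^{1-j}$.

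Start from a unit vector. The first iterate with norm at most $2^{1-j}$ has norm at least $2^{-j}$. Therefore
$$\|x^{k_j}\|\ge2^{-j}(1-\kappa_j)^{k_j}\ge2^{-j-1}\ge2^{j-1}\varepsilon_{k_j},$$
and (d) fails. ∎

## 6 Tight rates for convex regions

For convex regions, the integral in (O) also gives the rate.

**Theorem 3.** *Let $S$ be a convex Osgood region with nonempty interior, and assume $1\in S\subseteq\operatorname{Disk}(1-2\theta,1)$ for some $\theta\in(0,1)$. There is a constant $C$, depending only on $S$, with the following property. If $T\in\mathcal T(S)$ has a fixed point $x^\star$ and $x^1\ne x^0$, then*
$$\|x^k-x^\star\|\le C\exp\Big(-\int_{1/k}^r\frac{dt}{D(t)}\Big)\|x^0-x^\star\|,\qquad r=\frac{\|x^1-x^0\|}{\|x^0-x^\star\|},$$
*for all $k\ge1/r$.*

*Conversely, for every sufficiently small $r>0$, some $T\in\mathcal T(S)$ on $\mathbb R^2$ has an orbit with this value of $r$ that satisfies the reverse inequality, with $1/(2e)$ in place of $C$, for all $k\ge1/r$.*

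For example, the Stolz angle with half-aperture $\omega\in(0,\pi/2)$ is the convex hull of $1$ and $\{|z|\le\sin\omega\}$. It has $D(t)=2t\sin\omega/(1-\sin\omega)$ for small $t$, which gives the exponent in Section 1.1. If instead $D(t)=bt\log(1/t)$ for small $t$, the worst-case rate is of order $(\log k)^{-1/b}$.

In the rest of this section, $S$ is as in Theorem 3, and $C,C_1,\dots$ denote constants depending only on $S$. Define the decreasing function
$$\Phi(t)=\int_t^1\frac{ds}{D(s)}\qquad(t>0).$$

### 6.1 Growth away from the fixed point

We first record three properties of $D$.

A convex combination of disks in $W$ is a disk in $W$, and $0\in W$. Hence $D$ is concave on $[0,\infty)$, and
$$D(t)\ge ct\quad\text{on }[0,2],\qquad c=D(2)/2>0. \tag{11}$$
Since $D$ is nondecreasing,
$$\Phi(t)-\Phi(t')\le t'/D(t)\qquad\text{for all }t,t'>0. \tag{12}$$
Finally,
$$|w|\le C_1D(\operatorname{Re}w)\qquad\text{for all }w\in W. \tag{13}$$
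To prove (13), fix a real point $w_0>0$ in $W$. If $\operatorname{Re}w>w_0/2$, use (11) and $|w|\le2$. Otherwise, $W$ contains the triangle with vertices $w,\bar w,w_0$. Its area is at least $w_0|\operatorname{Im}w|/2$ and its perimeter is at most $6$. Its incircle therefore has diameter at least $w_0|\operatorname{Im}w|/3$, and the leftmost point of the incircle is $\operatorname{Re}w$. This bounds $|\operatorname{Im}w|$, while (11) bounds $\operatorname{Re}w$.

**Proposition 1.** *If $T\in\mathcal T(S)$ fixes $0$ and $T\ne I$, then for all $x,y\ne0$,*
$$|\Phi(a(x))-\Phi(a(y))|\le\Big|\log\frac{\|x\|}{\|y\|}\Big|+C_2.$$

The coefficient $1$ of the logarithm is what makes the rate exact.

*Proof.* By Theorem 1(c), $a>0$. For $0<s\le1$, monotonicity gives $a(sx)\le a(x)/s$. By (13) and concavity,
$$\frac{\|A(sx)\|}{\|x\|}\le C_1sD(a(x)/s)\le C_1D(a(x)).$$
Thus $\sigma(x)\le C_1D(a(x))$.

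First suppose $\|x\|=\|y\|$. By (11), $t+D(t)\le C_3D(t)$ on $(0,64\pi]$. Lemma 2 with $q=2$ then gives
$$\Phi(32\pi\sigma(x))-\Phi(32\pi a(y))\le128\pi^2C_3.$$
Using (12) and the fact that $\Phi$ is decreasing, we obtain
$$\Phi(a(x))\le\Phi(32\pi\sigma(x))+32\pi C_1\le\Phi(a(y))+C_4. \tag{14}$$

For general $x,y$, let $B$ be the section on a plane containing both. Put $n=e^{i\vartheta}$ and $\tau=ie^{i\vartheta}$, and write $\operatorname{avg}$ for the mean over $\vartheta\in[0,2\pi]$. The function
$$m(\rho)=\operatorname{avg}a(\rho n)=\rho^{-1}\operatorname{avg}\langle B(\rho n),n\rangle$$
is positive and locally Lipschitz for $\rho>0$. For almost every $\rho$, with $B'$ evaluated at $\rho n$,
$$(\rho m)'=\operatorname{avg}\langle B'n,n\rangle,\qquad m=\operatorname{avg}\langle B'\tau,\tau\rangle.$$
The second identity follows by averaging $\partial_\vartheta\langle B(\rho n),\tau\rangle=\rho\langle B'\tau,\tau\rangle-\langle B(\rho n),n\rangle$.

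Both $\langle B'n,n\rangle$ and $\langle B'\tau,\tau\rangle$ lie in the interval $[\lambda,\Lambda]$ of Lemma 1. That lemma and Jensen's inequality give
$$\rho|m'|\le\operatorname{avg}(\Lambda-\lambda)\le\operatorname{avg}D(\langle B'\tau,\tau\rangle)\le D(m).$$
Hence $|\Phi(m(\rho))-\Phi(m(\rho'))|\le|\log(\rho/\rho')|$. By continuity, $m(\rho)$ is a value of $a$ on the circle of radius $\rho$. Applying (14) on the circles through $x$ and $y$ proves the result with $C_2=2C_4$. ∎

*Proof of Theorem 3, upper bound.* Take $x^\star=0$ and fix $k$. We may assume $x^k\ne0$. For $j\le k$, write $\rho_j=\|x^j\|$ and $a_j=a(x^j)$. Averagedness gives $\|Ax\|^2\le2\theta\langle Ax,x\rangle$. With $\gamma=1-\theta$, it follows that
$$\rho_{j+1}\le\rho_j\sqrt{1-2\gamma a_j}\le\rho_je^{-\gamma a_j}. \tag{15}$$

By (O), there is $b>0$ with
$$\Phi(b)=\Phi(a_0)+\log(\rho_0/\rho_k)+C_2.$$
Proposition 1 gives $\Phi(b)-\Phi(a_j)\ge\log(\rho_j/\rho_k)\ge0$, so $b\le a_j$. By (11), $\Phi(b)-\Phi(a_j)\le c^{-1}\log(a_j/b)$. Hence $v_j=(\rho_k/\rho_j)^c$ satisfies $a_jv_j\ge b$. Now (15) yields
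$$v_{j+1}\ge v_j(1+c\gamma a_j)\ge v_j+c\gamma b.$$
Since $v_k=1$, we conclude that $b\le1/(c\gamma k)$.

By (11) and (12), $\Phi(1/k)-\Phi(b)\le1/(c^2\gamma)$. By (12) and (13), $\Phi(a_0)-\Phi(r)\le C_1$. Therefore
$$\log\frac{\rho_k}{\rho_0}=\Phi(a_0)-\Phi(b)+C_2\le\Phi(r)-\Phi(1/k)+C_1+C_2+\frac1{c^2\gamma},$$
which is the stated bound. ∎

### 6.2 Tightness

*Proof of Theorem 3, lower bound.* By (O), $D(t)\to0$ as $t\to0$. Since $D$ is concave, nondecreasing, and positive on $(0,\infty)$, it is strictly increasing on some interval $[0,t_1]$. For $0<t\le t_1$, a disk attaining $D(t)$ must therefore have left endpoint exactly $t$. Thus $\operatorname{Disk}(t,t+D(t))\subseteq W$.

Let $0<r\le\min\{t_1,1/2\}$. On $\mathbb C$, define $A0=0$ and
$$Ax=\varphi(|x|)x,\qquad\Phi(\varphi(\rho))=\Phi(r)+\log^+(1/\rho).$$
For $0<\rho<1$, we have $\rho\varphi'=D(\varphi)$. The derivative $A'$ is thus symmetric with eigenvalues $\varphi$ and $\varphi+D(\varphi)$ when $0<|x|<1$, and $A'=rI$ when $|x|>1$. In both cases, $(A'v)/v\in W$ for every $v\ne0$.

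A segment meets the origin and the unit circle in at most three points. Each difference quotient of $A$ is therefore an average of points of $W$. Since $W$ is closed and convex, $T=I-A$ belongs to $\mathcal T(S)$.

Start at $x^0=1$, and write $\rho_j=|x^j|$ and $a_j=\varphi(\rho_j)$. Then $a_0=r$, the $a_j$ decrease, and
$$\rho_{j+1}=(1-a_j)\rho_j,\qquad\rho_j=e^{\Phi(r)-\Phi(a_j)}.$$
Given $k\ge1/r$, let $j\le k$ be the last index with $a_j\ge1/k$. Then
$$\rho_k\ge\tfrac12\big(1-\tfrac1k\big)^{k-1}\rho_j\ge\frac1{2e}\,e^{\Phi(r)-\Phi(1/k)}.\qquad∎$$

## 7 Conclusion

For admissible regions and everywhere-defined operators, the disks inscribed near $1$ decide whether an SRG containment implies strong convergence. They also decide whether it implies uniqueness of fixed points for $T\ne I$ and the existence of a common asymptotic rate. Under the assumptions of Theorem 3, they determine the rate, and a two-dimensional example attains it up to a constant.

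Our sufficiency proof uses the chord property to pass to planar sections, and we do not know the exact criterion without it. The exact rate for nonconvex Osgood regions also remains open.

## Appendix: The role of the domain

The SRG calculus of [16] allows arbitrary domains, whereas Theorem 1 assumes that $T$ is defined everywhere. This assumption cannot simply be dropped.

**Proposition 2.** *For every $p>0$, there are a subset $X$ of a Hilbert space and an operator $T\colon X\to X$ with a fixed point such that $\mathcal G(T)\subseteq S_p$ and some orbit of $T$ does not converge strongly.*

For $p\le1/2$, strong convergence in $\mathcal T(S_p)$ therefore cannot be proved by applying the SRG constraint only to the iterates and the fixed point.

*Proof.* Let $X=\{\xi(s)\mid s\ge0\}\cup\{0\}$, with $\xi$ as in Section 5.2. Let $\varepsilon\colon[0,\infty)\to(0,1]$ be a $C^1$ function decreasing to $0$, to be chosen below. Define $V(\xi(s))=-\varepsilon(s)\xi'(s)$ and $V(0)=0$. Let $T$ be the time-one map of the flow $\dot x=-V(x)$, which fixes $0$ and moves the parameter by $\dot s=\varepsilon(s)$. Every nonzero orbit converges weakly to $0$ and has norm at least $1$.

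Take $x=\xi(s)$ and $y=\xi(s+\tau)$, where $\tau=\infty$ stands for $y=0$. Put
$$m=1-e^{-\tau},\qquad\Delta=\varepsilon(s)-\varepsilon(s+\tau)+m\,\varepsilon(s+\tau),\qquad\eta(s)=\sup_{s'\ge s}\big(\varepsilon(s')+|\varepsilon'(s')|\big).$$
Direct calculation gives
$$\langle Vx-Vy,x-y\rangle=\big(\varepsilon(s)-\varepsilon(s+\tau)\big)\tau\Gamma(\tau)+e^{-2s}m\Delta\ge e^{-2s}m\Delta,$$
where $\tau\Gamma(\tau)=0$ at $\tau=\infty$. The derivatives $\xi'$ and $\xi''$ are bounded, and $\|u(s+\tau)-u(s)\|^2=2-2\Gamma(\tau)$ for finite $\tau$. Hence there is an absolute constant $C$ with
$$\|Vx-Vy\|\le C\Delta,\qquad m/C\le\|x-y\|\le Cm,\qquad\Delta\le Cm\,\eta(s).$$

Let $v(t)$ be the difference of the trajectories starting at $x$ and $y$. For $0\le t\le1$, the smaller parameter stays in $[s,s+1]$. With $\delta(s)=C^{-2}e^{-2s-2}$, the bounds above give
$$\frac d{dt}\|v\|\le-\delta(s)\|\dot v\|,\qquad\|\dot v\|\le C^3\eta(s)\|v(0)\|.$$
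Integrating over $[0,1]$ shows that $w=1-\zeta(v(0),v(1))$ satisfies
$$\operatorname{Re}w\ge1-|1-w|\ge\delta(s)|w|,\qquad|w|\le C^3\eta(s).$$
Therefore $1-w\in S_p$, provided that
$$C^3\eta(s)\le b(s),\qquad b(s)=\min\big\{r_0,\exp(-\delta(s)^{-1/p})\big\}.$$
The function $b$ is positive, continuous, and nonincreasing. Taking $C\ge1$, the choice
$$\varepsilon(s)=\frac1{2C^3}\int_s^\infty b(s')e^{-s'}\,ds'$$
meets all the requirements. ∎
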